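# Control by Adding Players to a Weighted Voting Game with Sixteen Players Is $\mathrm{NP}^{\mathrm{PP}}$-Hard for Every Regular Semivalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting games model bodies whose members hold different numbers of votes. Control by adding players asks whether players from a given pool can join such a game so as to increase, decrease, nonincrease, nondecrease, or maintain a distinguished player's power. Kaczmarek and Rothe proved these five problems $\mathrm{NP}^{\mathrm{PP}}$-complete for the Shapley–Shubik and the probabilistic Penrose–Banzhaf index, using games whose number of players grows with the input. We show that, with weights encoded in binary, they remain $\mathrm{NP}^{\mathrm{PP}}$-hard when the original game has sixteen players and a fixed family of winning coalitions. One construction proves this for all regular semivalues. For every other semivalue, each problem is in P or is NP-complete. For increasing or decreasing the probabilistic Penrose–Banzhaf index, three original players suffice, and for increasing it this is optimal unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$. For games of unbounded size, we also prove all five problems $\mathrm{NP}^{\mathrm{PP}}$-complete for the normalized Penrose–Banzhaf index. Hardness for regular semivalues (with seventeen players) and for the normalized index persists when the quota is a fraction of the total weight, this fraction being part of the input.

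## 1 Introduction

In a weighted voting game (WVG), a coalition wins if the weights of its members reach a quota. Such games describe councils, parliaments, and shareholder meetings; see Chalkiadakis *et al.* [3] for background. A player's influence need not be proportional to the player's weight, and it is therefore measured by power indices. The best known are the *Shapley–Shubik index* [17], the *probabilistic Penrose–Banzhaf index* [7], and the *normalized Penrose–Banzhaf index* [14, 2]. The first two belong to the family of *semivalues* of Dubey *et al.* [6]. Both are *regular*, meaning that coalitions of every size count positively.

A player's power can be tampered with in several ways. Aziz *et al.* [1] and Rey and Rothe [15] studied merging and splitting players, and Zuckerman *et al.* [19] studied changes of the quota. Rey and Rothe [16] introduced control by adding or deleting players. Adding players models enlargement: A body chooses whom to admit from a list of applicants, and a current member asks what this can do to its power.

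For the Shapley–Shubik and the probabilistic Penrose–Banzhaf index, Rey and Rothe [16] showed that the five problems of control by adding players are PP-hard and belong to $\mathrm{NP}^{\mathrm{PP}}$. Kaczmarek and Rothe [11] proved them $\mathrm{NP}^{\mathrm{PP}}$-complete. They also asked about the model of [10], in which the quota changes with the total weight. Later, they obtained $\mathrm{NP}^{\mathrm{PP}}$-completeness for three problems of control by deleting players [12]. There they point out that the normalized index is harder to handle, since it depends on the power of all players.

In the reductions of [11], the counted variables and the clauses of a formula are encoded in the original game, so this game is large. The constructions are also tailored to the index and the goal. This leaves open whether control is easier for a small body or for another index. We prove the following.

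- For every regular semivalue, all five problems are $\mathrm{NP}^{\mathrm{PP}}$-hard even if the original game has sixteen players and represents one fixed simple game (Theorem 4). This implies all ten completeness results for control in [11].
- For every other semivalue, we determine which problems are in P and which are NP-complete (Theorem 5).
- Increasing and decreasing the probabilistic Penrose–Banzhaf index are $\mathrm{NP}^{\mathrm{PP}}$-complete with three original players. With at most two, increasing it is NP-complete (Theorem 6).
- For the normalized Penrose–Banzhaf index and games of unbounded size, all five problems are $\mathrm{NP}^{\mathrm{PP}}$-complete (Theorem 7).
- Hardness for regular semivalues and for the normalized index also holds with changing quota, if the quota's fraction of the total weight is part of the input (Corollary 8).

We borrow several ideas. Encoding constraints in the digits of weights is standard for SUBSETSUM [9]. Giving the relevant coalitions equal size appears in [4, 8, 11]. Heavy players, any two of which win together, are used in [11] to select the weight sums that are counted.

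Our new difficulty is that the formula is encoded in the pool, and the controlling agent may leave out any part of this encoding. We introduce two devices, a cycle and a set of checkers, that make omissions useless. Moreover, gains and losses cancel separately for each coalition size, so the reduction need not know the semivalue.

Section 2 gives the definitions and prepares the problem we reduce from. Section 3 constructs the pool and the games, and Section 4 contains our results.

## 2 Preliminaries

For a statement $E$, let $[E]$ be $1$ if $E$ holds and $0$ otherwise. All input numbers are encoded in binary.

**Definition 1.** A *weighted voting game* $\mathcal G=(w_1,\dots,w_\nu;q)$ has a set $N$ of $\nu$ players with nonnegative integer weights, and a positive integer quota $q$. For $C\subseteq N$, let $w_C=\sum_{i\in C}w_i$ and $v(C)=[w_C\ge q]$. Coalition $C$ *wins* if $v(C)=1$ and *loses* otherwise, and $\mathcal G$ *represents* the simple game $(N,v)$. Player $i\notin C$ is *pivotal* for $C$ if $C$ loses and $C\cup\{i\}$ wins.

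As in [11], the definition does not require $N$ to win. It does win in all our $\mathrm{NP}^{\mathrm{PP}}$-hardness proofs.

**Definition 2** (see [6]). For a probability measure $\xi$ on $[0,1]$ and $0\le s<\nu$, let
$$\pi_\nu(s)=\int x^s(1-x)^{\nu-1-s}\,d\xi(x),$$
and let $\pi_\nu(s)=0$ for $s\ge\nu$. The *semivalue* given by $\xi$ is
$$\psi(\mathcal G,i)=\sum_{C\subseteq N\setminus\{i\}}\pi_\nu(|C|)\,\bigl(v(C\cup\{i\})-v(C)\bigr).$$
It is *regular* if $\xi((0,1))>0$, or equivalently if $\pi_\nu(s)>0$ whenever $0\le s<\nu$. It has *efficiently computable coefficients* if the $\pi_\nu(s)$ are rational and computable in time polynomial in $\nu$.

Lebesgue measure gives the Shapley–Shubik index $\varphi$. The point mass at $1/2$ gives the probabilistic Penrose–Banzhaf index $\beta$, with $\pi_\nu(s)=2^{1-\nu}$ for $s<\nu$. Both are regular and have efficiently computable coefficients. Since $\pi_\nu(s)=\pi_{\nu+1}(s)+\pi_{\nu+1}(s+1)$ for $s<\nu$, adding a player of weight zero does not change the semivalue of any other player.

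**Definition 3.** Let $I(\mathcal G)=\sum_{i\in N}\beta(\mathcal G,i)$. The *normalized Penrose–Banzhaf index* is $\bar\beta(\mathcal G,i)=\beta(\mathcal G,i)/I(\mathcal G)$, taken to be $0$ if $I(\mathcal G)=0$.

Collecting the coefficient of each $v(C)$ gives the identity of Dubey and Shapley [7]:
$$I(\mathcal G)=2^{1-\nu}\sum_{C\subseteq N}v(C)\,(2|C|-\nu).\tag{1}$$

For a power index PI, we study the following problem [16, 11]. Here $\mathcal G_{\cup M'}$ has the players $N\cup M'$ and the same quota as $\mathcal G$.

> **CONTROL-BY-ADDING-PLAYERS-TO-INCREASE-PI**
>
> **Given:** A WVG $\mathcal G$ with player set $N$, a pool $M$ of further players with their weights, a player $p\in N$, and an integer $k$ with $1\le k\le|M|$.
>
> **Question:** Is there a set $M'\subseteq M$ with $1\le|M'|\le k$ and $\mathrm{PI}(\mathcal G_{\cup M'},p)>\mathrm{PI}(\mathcal G,p)$?

Replacing $>$ by $<$, $\le$, $\ge$, and $=$ gives the goals of *decreasing*, *nonincreasing*, *nondecreasing*, and *maintaining* PI. We call these the *five control problems for* PI.

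We assume familiarity with P, NP, PP, and #P. For $\bar\beta$, and for semivalues with efficiently computable coefficients, the five problems are in $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$. Indeed, one guesses $M'$ and asks the oracle, in both games, how many coalitions of each size each player is pivotal for.

Littman *et al.* [13] proved the following problem $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions, which we use throughout.

> **E-MAJSAT**
>
> **Given:** A boolean formula $F(x,y)$ in two disjoint lists $x,y$ of variables.
>
> **Question:** Is there an assignment to $x$ for which more than half of the assignments to $y$ satisfy $F$?

The next lemma brings this problem into a form that serves all five goals. The idea of guessing an exact count is due to Torán [18].

**Lemma 1.** *From an E-MAJSAT instance $F$, one can compute in polynomial time an even integer $\kappa\ge0$, an integer $r\ge1$, and nonnegative integers $c_1,\dots,c_n,c$, where $n=\kappa+r$, with the following property. Call $z\in\{0,1\}^n$ a solution if $\sum_i c_iz_i=c$. For $u\in\{0,1\}^\kappa$, let*
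$$g(u)=\sum_{\substack{z\text{ a solution}\\ (z_1,\dots,z_\kappa)=u}}(2z_n-1).$$
*If $F$ is a yes-instance, then $g(u)=1$ for some $u$ and $g(u')\ge2$ for some $u'$. If $F$ is a no-instance, then $g(u)\le0$ for all $u$.*

*Proof.* By adding unused variables, we may assume that $y$ has $\ell\ge1$ variables and that the total number $\kappa$ of variables is even. Let $\delta(x)=\sum_y(2F(x,y)-1)$. This number is even and at most $2^\ell$. Hence $F$ is a yes-instance exactly if $\delta(x)\ge2$ for some $x$.

Let $u=(x,j)$ with $j\in\{0,1\}^\ell$, and read $j$ and $y$ as binary numbers. Build a circuit of NAND gates with inputs $u$, $y$, and two further bits $b,\sigma$ that accepts exactly if
$$\bigl(b=0\text{ and }\sigma=F(x,y)\bigr)\quad\text{or}\quad\bigl(b=1,\ \sigma=0,\text{ and }y<j\bigr).$$
For fixed $u$, the sum of $2\sigma-1$ over the accepted inputs is $\delta(x)-j$.

For each gate with inputs $\alpha,\alpha'$ and output $\gamma$, introduce a new bit $\gamma'$ and the equation
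$$\alpha+\alpha'+2\gamma+\gamma'=3.$$
Given $\alpha,\alpha'$, it has exactly one solution in bits, and in this solution $\gamma=\mathrm{NAND}(\alpha,\alpha')$. Add an equation setting the circuit's output to $1$. The solutions of this system correspond bijectively to the accepted inputs.

Both sides of each equation lie between $0$ and $5$. Multiplying the $h$th equation by $6^h$ and summing thus gives one equivalent equation. List its variables with $u$ first and $\sigma$ last. Then $g(x,j)=\delta(x)-j$. For a no-instance, this is never positive. For a yes-instance, take $x$ with $\delta(x)\ge2$, and choose $j=\delta(x)-1$ for $u$ and $j=0$ for $u'$. ∎

## 3 Transforming Linear Equations to Weight Vectors and Games

Fix the output of Lemma 1. We first define the pool.

**Definition 4.** Let $\mu=(n+r+2)/2$, which is an integer at least $2$, and let $\tau=2\mu+1$. Let $\mathbf e_i$, $\mathbf 0$, and $\mathbf 1$ be the $i$th unit vector, the zero vector, and the all-ones vector of $\mathbb Z^n$.

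The pool is $M=X\cup A\cup B\cup H$, and Table 1 assigns each player a vector in $\mathbb Z^{n+6}$. The players in $B$ are called *checkers*. Player $a_{i,b}$ has one checker if $\kappa<i<n$, player $a_{n,0}$ has two checkers, and the other players in $A$ have none.

The vector of a set $S\subseteq M$ is the sum of its members' vectors. For $1\le f\le6$, let $\mathcal F_f$ be the family of sets whose vector begins with a prefix listed in row $f$ of Table 2. All sets in $\mathcal F_f$ have size $s_f$. The last two columns of Table 2 are used in Section 4.

**Table 1.** Groups of players in the pool, with their numbers and vectors

| Group | Players | Number | Vector |
|---|---|---|---|
| $X$ | $x_i$, $1\le i\le\mu$ | $\mu$ | $(1,\ \mu+i,\ 1,0,0,\ 0,\ \mathbf 0)$ |
| $X$ | $x'_i$, $1\le i\le\mu$ | $\mu$ | $(1,\ -\mu-i,\ 1,0,0,\ 0,\ \mathbf 0)$ |
| $A$ | $a_{i,b}$, $1\le i\le n$, $b\in\{0,1\}$ | $2n$ | $(1,\ \tau,\ 0,0,0,\ bc_i,\ \mathbf e_i)$ |
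| $B$ | checkers of the players $a_{i,b}$ | $2r$ | $(1,\ \tau,\ 0,0,1,\ -bc_i,\ -\mathbf e_i)$ |
| $H$ | $h_1,\dots,h_r$ | $r$ | $(1,\ \tau,\ 0,1,0,\ 0,\ \mathbf 0)$ |

**Table 2.** The six families, with their sizes, signs, and offsets

| $f$ | Prefix | Size $s_f$ | Sign $\varepsilon_f$ | Offset $j_f$ |
|---|---|---|---|---|
| 1 | $(1)$ | $1$ | $-1$ | $1$ |
| 2 | $(2,0)$ or $(2,1)$ | $2$ | $+1$ | $0$ |
| 3 | $(2,\ 1-\mu)$ | $2$ | $+1$ | $0$ |
| 4 | $(2\mu,\ 0,\ 2\mu)$ | $2\mu$ | $-1$ | $0$ |
| 5 | $(2\mu,\ 2\mu\tau,\ 0,\ r,\ 1,\ c,\ \mathbf 1)$ | $2\mu$ | $+1$ | $0$ |
| 6 | $(2\mu-3,\ (2\mu-3)\tau,\ 0,\ r-1,\ 0,\ c,\ \mathbf 1)$ | $2\mu-3$ | $-1$ | $3$ |

We now turn vectors into weights. Let $\Theta$ be the sum of the absolute values of all entries of all players' vectors and all listed prefixes. Let $\Omega=2\Theta+1$ and $\Lambda=\Omega^{n+6}$, and define
$$\langle y\rangle=\sum_{h=1}^{n+6}y_h\,\Omega^{n+6-h}.$$
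This linear map is an increasing bijection from $\{-\Theta,\dots,\Theta\}^{n+6}$, ordered lexicographically, to the integers of absolute value at most $(\Lambda-1)/2$. A player with vector $y$ gets weight $\langle y\rangle$. All weights are positive and computable in polynomial time, and $w_M<\Lambda$.

Let $t_f$ be the value under $\langle\cdot\rangle$ of the first prefix in row $f$, padded with entries $-\Theta$. Let $t'_f-1$ be the value of the last prefix in that row, padded with entries $\Theta$. Then $1\le t_f<t'_f<\Lambda$, and $t'_f=t_f+1$ for $f\in\{5,6\}$. For all $S\subseteq M$,
$$S\in\mathcal F_f\iff t_f\le w_S<t'_f,\tag{2}$$
$$|S|<s_f\ \Longrightarrow\ w_S<t_f,\qquad |S|>s_f\ \Longrightarrow\ w_S\ge t'_f.\tag{3}$$

For $M'\subseteq M$, let $\#_f(M')$ be the number of sets in $\mathcal F_f$ contained in $M'$. Since $\mathcal F_4=\{X\}$, we have $\#_4(M')=[X\subseteq M']$. Put
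$$P(M')=\#_2(M')+\#_3(M')-\#_1(M'),\qquad Q(M')=\#_5(M')-\#_6(M').$$
Finally, for $u\in\{0,1\}^\kappa$, let $M_u=M\setminus\{a_{i,1-u_i}: i\le\kappa\}$.

**Lemma 2.** *Let $M'\subseteq M$ be nonempty.*

**(a)** *If $X\subseteq M'$, then $P(M')=0$. Otherwise, $P(M')<0$.*

**(b)** *$Q(M_u)=g(u)$ for every $u$.*

**(c)** *If $g(u)\le0$ for all $u$, then $Q(M')\le0$.*

*Proof.* (a) Consider the graph on $M$ whose edges are the pairs in the disjoint families $\mathcal F_2$ and $\mathcal F_3$. Two players are adjacent exactly if their second coordinates sum to $0$, $1$, or $1-\mu$. There are three kinds of pairs.

- If the two coordinates have the same sign, their sum has absolute value at least $2\mu+2$, so there is no edge.
- For $x_i$ and $x'_{i'}$, the sum is $i-i'$. They are adjacent exactly if $i'\in\{i,i-1\}$ or $(i,i')=(1,\mu)$.
- For a player outside $X$ and $x'_{i'}$, the sum is $\mu+1-i'\ge1$. They are adjacent exactly if $i'=\mu$.

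The graph is thus the cycle $x_1,x'_1,x_2,x'_2,\dots,x_\mu,x'_\mu$, with all other players attached to $x'_\mu$ as leaves. Now $P(M')$ is the number of edges minus the number of vertices of the subgraph induced by $M'$. This is $0$ if $X\subseteq M'$. Otherwise the subgraph is a nonempty forest, and $P(M')<0$.

(b) For $z\in\{0,1\}^n$, let $S_z=\{a_{1,z_1},\dots,a_{n,z_n}\}$.

By coordinates three to five, a set in $\mathcal F_6$ contains $r-1$ players from $H$ and none from $X\cup B$. By the last $n$ coordinates, its remaining players form some $S_z$. By the sixth coordinate, $z$ is a solution. Conversely, every such set has the required vector. So $\mathcal F_6$ consists of the sets
$$S_z\cup(H\setminus\{h\}),\qquad z\text{ a solution},\ h\in H.$$

A set in $\mathcal F_5$ contains all of $H$, no player from $X$, and exactly one checker, say of $a_{i,b}$. By the last $n$ coordinates, it contains both $a_{i,0}$ and $a_{i,1}$, and one player from $A$ for every other index. The checker and $a_{i,b}$ cancel in the last $n+1$ coordinates. Hence the other players from $A$ form $S_z$ for a solution $z$ with $z_i=1-b$. The converse is again immediate, so $\mathcal F_5$ consists of the sets
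$$S_z\cup H\cup\{a_{i,1-z_i},\,a^*\},\qquad z\text{ a solution},\ a^*\text{ a checker of }a_{i,1-z_i}.$$

In both families, a set determines $z$, and we say that it *belongs to* $z$. Exactly $r$ sets in $\mathcal F_6$ and exactly $r-1+2z_n$ sets in $\mathcal F_5$ belong to a solution $z$. Let $\operatorname{miss}(z)$ count the latter sets that are not contained in $M'$. If $H\subseteq M'$, then
$$Q(M')=\sum_{\substack{z\text{ a solution}\\ S_z\subseteq M'}}\bigl(2z_n-1-\operatorname{miss}(z)\bigr).\tag{4}$$
For $M'=M_u$, the sum ranges over the solutions extending $u$. Each has $\operatorname{miss}(z)=0$, because only players $a_{i,b}$ with $i>\kappa$ have checkers. Thus $Q(M_u)=g(u)$.

(c) If $H\not\subseteq M'$, then $\#_5(M')=0$, and we are done. Otherwise (4) applies.

**Case 1:** $M'$ contains every $a_{i,b}$ with $i>\kappa$. Then the condition $S_z\subseteq M'$ depends only on $(z_1,\dots,z_\kappa)$. So $Q(M')$ is at most a sum of values of $g$, which is nonpositive.

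**Case 2:** $a_{i,b}\notin M'$ for some $i>\kappa$ and some $b$. Every $z$ in (4) then has $z_i=1-b$. If $(i,b)=(n,1)$, then $z_n=0$, and every summand is negative. Otherwise $a_{i,b}$ has a checker, so $\operatorname{miss}(z)\ge1$, and every summand is nonpositive. ∎

Next, we define games in which the change in $p$'s power is a signed count of the subsets of $M'$ that reach prescribed weights.

**Definition 5.** Let $J\ge0$ be an integer. A *step* is a triple $\theta=(\varepsilon,j,t)$ of integers with *sign* $\varepsilon\in\{-1,+1\}$, *offset* $0\le j\le J$, and *threshold* $1\le t\le\Lambda$. The *step game* for a list of steps has quota $q=2^{J+2}\Lambda$ and the following players:

- the *light* players $p,d_1,\dots,d_J$, with weights $\Lambda,2\Lambda,\dots,2^J\Lambda$;
- for each step $\theta=(\varepsilon,j,t)$, a *heavy* player, also called $\theta$, with weight $q-w_{L_\theta}-t$, where
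$$L_\theta=\begin{cases}\{p,d_1,\dots,d_j\}&\text{if }\varepsilon=+1,\\ \{d_1,\dots,d_j\}&\text{if }\varepsilon=-1.\end{cases}$$

The *extended step game* has one further player $o$, with weight $2q\Lambda$.

**Lemma 3.** *Let $\mathcal G$ be a step game or an extended step game with $\nu$ players.*

**(a)** *A coalition wins in $\mathcal G$ exactly if it contains $o$, or two heavy players, or a heavy player $\theta$ together with light players of total weight greater than $w_{L_\theta}$. In particular, the simple game represented by $\mathcal G$ depends neither on $\Lambda$ nor on the thresholds.*

**(b)** *Let $M'\subseteq M$ and $\nu'=\nu+|M'|$. For every semivalue $\psi$,*
$$\psi(\mathcal G_{\cup M'},p)-\psi(\mathcal G,p)=\sum_{\theta=(\varepsilon,j,t)}\ \sum_{\substack{S\subseteq M'\\ w_S\ge t}}\varepsilon\,\pi_{\nu'}(1+j+|S|).\tag{5}$$
*Moreover,*
$$I(\mathcal G_{\cup M'})-I(\mathcal G)=2^{1-\nu'}\sum_{\theta=(\varepsilon,j,t)}\ \sum_{\substack{S\subseteq M'\\ w_S\ge t}}\bigl(2(1+|L_\theta|+|S|)-\nu'\bigr).\tag{6}$$

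*Proof.* Let $T\subseteq N$ and $S\subseteq M$. The light players weigh $q/2-\Lambda$ in total, so each heavy player weighs at least $q/2$. If $T$ contains $o$ or two heavy players, then $T$ wins. If it contains neither $o$ nor a heavy player, then $T\cup S$ loses.

Otherwise $T=\{\theta\}\cup L$ for a step $\theta=(\varepsilon,j,t)$ and a set $L$ of light players, and
$$w_{T\cup S}-q=(w_L-w_{L_\theta})+(w_S-t).$$
The first term is a multiple of $\Lambda$ and vanishes only for $L=L_\theta$. The second lies in $[-\Lambda,\Lambda)$. So for $L\ne L_\theta$, the coalition $T\cup S$ wins exactly if $w_L>w_{L_\theta}$, regardless of $S$. For $L=L_\theta$, it wins exactly if $w_S\ge t$. Taking $S=\emptyset$ proves (a).

For (b), let $\mathcal G_0$ arise from $\mathcal G$ by adding the players of $M'$ with weight zero. This changes neither $\psi(\cdot,p)$ nor $I$. By the above, the winning coalitions of $\mathcal G_{\cup M'}$ are those of $\mathcal G_0$ and, in addition, the coalitions
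$$C=\{\theta\}\cup L_\theta\cup S\qquad\text{with }S\subseteq M'\text{ and }w_S\ge t.$$
In $\psi(\cdot,p)$, the coefficient of $v(C)$ is $\pi_{\nu'}(|C|-1)$ if $p\in C$, and $-\pi_{\nu'}(|C|)$ otherwise. This gives (5). Equation (6) follows in the same way from (1). ∎

## 4 $\mathrm{NP}^{\mathrm{PP}}$-Hardness of Control by Adding Players and Its Limits

In each reduction from E-MAJSAT, $F$ is the given instance, $g$ is the function from Lemma 1, and $M$ is the pool from Definition 4. Membership in $\mathrm{NP}^{\mathrm{PP}}$, where claimed, was shown in Section 2. We begin with our main result.

**Theorem 4.** *For every regular semivalue $\psi$, the five control problems are $\mathrm{NP}^{\mathrm{PP}}$-hard, by reductions that do not depend on $\psi$. This holds even under all of the following restrictions together:*

- *$\mathcal G$ has sixteen players and represents one fixed simple game;*
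- *$k=|M|$;*
- *the whole pool weighs less than any single player of $\mathcal G$.*

*If $\psi$ has efficiently computable coefficients, as $\beta$ and $\varphi$ do, these problems are $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*Proof.* Let $\mathcal G$ be the step game with $J=3$ and the twelve steps
$$(\varepsilon_f,\,j_f,\,t_f)\quad\text{and}\quad(-\varepsilon_f,\,j_f,\,t'_f),\qquad 1\le f\le6.$$
It has four light and twelve heavy players, and $(\mathcal G,M,p,|M|)$ is computable in polynomial time. The restrictions hold by Lemma 3(a) and because $w_M<\Lambda$.

Let $M'\subseteq M$ be nonempty. Put $\nu'=16+|M'|$ and
$$\Delta(M')=\psi(\mathcal G_{\cup M'},p)-\psi(\mathcal G,p).$$
By (2), the two steps for $f$ together contribute
$$\varepsilon_f\,\pi_{\nu'}(1+j_f+s_f)\,\#_f(M')$$
to (5). By Table 2, $j_f+s_f$ equals $2$ for $f\le3$ and $2\mu$ for $f\ge4$. Therefore,
$$\Delta(M')=\pi_{\nu'}(3)\,P(M')+\pi_{\nu'}(2\mu+1)\,\bigl(Q(M')-[X\subseteq M']\bigr).\tag{7}$$
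The first coefficient is positive by regularity. The second is nonnegative, and it is positive if $X\subseteq M'$, because then $\nu'>2\mu+1$.

We show that $F$ is a yes-instance if and only if $(\mathcal G,M,p,|M|)$ is one, for each of the goals of increasing, nondecreasing, and maintaining $\psi$.

*Only if:* By (7) and Lemma 2(a) and (b), $\Delta(M_u)$ is a positive multiple of $g(u)-1$. Lemma 1 thus gives $u$ and $u'$ with $\Delta(M_u)=0$ and $\Delta(M_{u'})>0$. So each of the three goals can be reached.

*If:* Suppose that $F$ is a no-instance. Then $Q(M')\le0$ by Lemma 2(c).

**Case 1:** $X\not\subseteq M'$. The first summand of (7) is negative by Lemma 2(a), and the second is nonpositive.

**Case 2:** $X\subseteq M'$. The first summand is zero, and the second is negative.

Hence $\Delta(M')<0$ for every nonempty $M'$, and none of the three goals can be reached.

For decreasing and nonincreasing $\psi$, exchange the thresholds $t_f$ and $t'_f$ in each pair of steps. The new game represents the same simple game, and by (5) every $\Delta(M')$ is replaced by its negative. The same argument applies. ∎

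The next theorem covers all remaining semivalues.

**Theorem 5.** *Let $\psi$ be a semivalue that is not regular, given by the measure $\xi$. If $\xi(\{1\})=0$, all five control problems are in* P. *If $\xi(\{1\})>0$, increasing $\psi$ is* NP*-complete, and the other four problems are in* P.

*Proof.* Since $\xi$ is concentrated on $\{0,1\}$,
$$\psi(\mathcal G,p)=\xi(\{0\})\,v(\{p\})+\xi(\{1\})\,\bigl(v(N)-v(N\setminus\{p\})\bigr).$$
Let $K$ be the possibly empty interval $[q-w_N,\ q-w_N+w_p-1]$. Adding $M'$ changes $p$'s index by
$$\xi(\{1\})\,\bigl([w_{M'}\in K]-[0\in K]\bigr).$$
If $\xi(\{1\})=0$, all five problems are trivial. So let $\xi(\{1\})>0$.

Among the admissible sets $M'$, the least weight $w_{\min}$ is that of a lightest player. The greatest weight $w_{\max}$ is that of the $k$ heaviest players. Some admissible set has weight outside $K$ exactly if $w_{\min}\notin K$ or $w_{\max}\notin K$.

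**Case 1:** $0\in K$. Increasing is impossible, and nonincreasing is always possible. The test above decides decreasing. Nondecreasing and maintaining are possible exactly if $w_{\min}\in K$.

**Case 2:** $0\notin K$. Decreasing is impossible, and nondecreasing is always possible. The test above decides nonincreasing and maintaining. Increasing asks for an admissible set with weight in $K$, which is a question in NP.

Finally, for $\mathcal G=(1;t+1)$ with $t\ge1$ and $k=|M|$, we have $K=\{t\}$. Increasing $\psi$ is then the NP-complete problem SUBSETSUM [9]. ∎

For $\beta$, coalition sizes do not matter, and we can use fewer players.

**Theorem 6.**

**(a)** *Control by adding players to increase $\beta$ and to decrease $\beta$ are both $\mathrm{NP}^{\mathrm{PP}}$-complete even if $\mathcal G$ has three players and $k=|M|$.*

**(b)** *If $\mathcal G$ has at most two players, control by adding players to increase $\beta$ is* NP*-complete.*

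*Proof.* For $T\subseteq N\setminus\{p\}$, consider the interval $[q-w_p-w_T,\ q-1-w_T]$. Let $\chi(s)$ be the number of sets $T$ whose interval contains $s$. Then
$$\beta(\mathcal G_{\cup M'},p)-\beta(\mathcal G,p)=2^{1-|N|-|M'|}\sum_{S\subseteq M'}\bigl(\chi(w_S)-\chi(0)\bigr).\tag{8}$$

(a) Let $M^*$ consist of $M$ and one further player $x^*$ of weight $2\Lambda$, and let $k=|M^*|$. Write $t=t_6$ and $\alpha=2\Lambda+t_5-t$. Then $\alpha>t$ and $w_{M^*}<3\Lambda<2\alpha+t$. Let $p$ be the first player of
$$\mathcal G^+=(\alpha,\ \alpha-1,\ 2\alpha;\ 2\alpha+t).$$
The four intervals are
$$[\alpha+t,\,2\alpha+t-1],\quad[t+1,\,\alpha+t],\quad[t-\alpha,\,t-1],\quad[t-2\alpha+1,\,t-\alpha].$$
So for integers $0\le s\le w_{M^*}$,
$$\chi(s)=1+[s=\alpha+t]-[s=t].$$

The subsets of $M^*$ with weight $t$ are the sets in $\mathcal F_6$. Those with weight $\alpha+t=2\Lambda+t_5$ are the sets $S\cup\{x^*\}$ with $S\in\mathcal F_5$. For $M'\subseteq M^*$, the sum in (8) therefore equals
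$$[x^*\in M']\cdot\#_5(M'\cap M)-\#_6(M'\cap M).$$
This is at most $Q(M'\cap M)$, and it equals $g(u)$ for $M'=M_u\cup\{x^*\}$. By Lemmas 1 and 2, it can be made positive exactly if $F$ is a yes-instance.

For decreasing $\beta$, use
$$\mathcal G^-=(\alpha,\ \alpha+1,\ 2\alpha;\ 2\alpha+t+1).$$
Its intervals are
$$[\alpha+t+1,\,2\alpha+t],\quad[t,\,\alpha+t-1],\quad[t-\alpha+1,\,t],\quad[t-2\alpha,\,t-\alpha-1].$$
Now $\chi(s)=1-[s=\alpha+t]+[s=t]$ on the same range, so the sum in (8) is replaced by its negative.

(b) Consider any instance with $|N|\le2$. We claim that it is a yes-instance exactly if some subset $S$ of its pool satisfies $|S|\le k$ and $\chi(w_S)>\chi(0)$.

By (8), this condition is necessary. Conversely, given such an $S$, take $M'=S$. It suffices to show that no summand in (8) is negative. This is clear if $\chi(0)=0$. Otherwise, since there are at most two intervals, $\chi(0)=1$ and $\chi(w_S)=2$. The interval containing $0$ then also contains $w_S$, so $\chi\ge1$ between $0$ and $w_S$.

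The claim places the problem in NP. For $\mathcal G=(1;t+1)$ with $t\ge1$ and no limit on the number of added players, it is again SUBSETSUM. ∎

For the normalized index, we must also control the denominator $I$. We add steps that keep it exactly constant for the sets $M_u$, and we make its relative change negligible for all other sets. Here the number of original players grows with the input.

**Theorem 7.** *The five control problems for the normalized Penrose–Banzhaf index $\bar\beta$ are $\mathrm{NP}^{\mathrm{PP}}$-complete, even if $k=|M|$.*

*Proof.* Let $m=|M|-\kappa$ be the common size of the sets $M_u$. Note that $m\ge2\mu\ge4$ and $|M|\le2m$. We construct an extended step game $\mathcal G$ with $J=5m+10$ and $2m+12$ steps. It has $\nu=7m+24$ players.

We specify each step $\theta$ by its sign, its threshold, and a *level* $\lambda_\theta\in\{0,\dots,4m+10\}$. Its offset $j$ is then chosen so that
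$$|L_\theta|=4m+11-\lambda_\theta,$$
which gives $0\le j\le4m+11<J$. There are two groups of steps:

- The twelve *main steps* have the signs and thresholds $(\varepsilon_f,t_f)$ and $(-\varepsilon_f,t'_f)$, for $1\le f\le6$. Both steps for $f$ have level $s_f$.
- For each $i\in\{1,\dots,m\}$, there are two *balancing steps* with opposite signs and the common threshold $\langle(i,-\Theta,\dots,-\Theta)\rangle$. A set $S$ reaches this threshold exactly if $|S|\ge i$. The two levels are $0$ and
$$\lambda_i=4i-2+2\,|\{f:s_f<i\}|\le4m+10.$$

The instance $(\mathcal G,M,p,|M|)$ is computable in polynomial time. For nonempty $M'\subseteq M$, let $\Delta_\beta$ and $\Delta_I$ be the changes in $\beta(\cdot,p)$ and $I$ caused by adding $M'$. Put $\omega=2^{1-\nu}$.

*The numerator.* The coefficients of $\beta$ do not depend on coalition size. So the balancing steps cancel in (5), and
$$\Delta_\beta=2^{-|M'|}\,\omega\,\bigl(P(M')+Q(M')-[X\subseteq M']\bigr).\tag{9}$$

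*The denominator for $|M'|=m$.* In this case $\nu'=8m+24$, and the summand of (6) for $\theta$ and $S$ is $2(|S|-\lambda_\theta)$. Fix $S\subseteq M'$, let $s=|S|$, and sum $s-\lambda_\theta$ over the steps whose threshold $S$ reaches.

By (3), $S$ reaches both main steps for $f$ if $s_f<s$, and neither if $s_f>s$. If $s_f=s$, their contribution is zero whether or not they are reached. So the main steps contribute $2\sum_{f:\,s_f<s}(s-s_f)$. The balancing steps contribute
$$\sum_{i=1}^s(2s-\lambda_i)=2s^2-\sum_{i=1}^s(4i-2)-2\sum_{f:\,s_f<s}(s-s_f)=-2\sum_{f:\,s_f<s}(s-s_f).$$
The total is zero for every $S$. Hence
$$\Delta_I=0\quad\text{whenever }|M'|=m.\tag{10}$$

*The denominator for arbitrary $M'$.* We use four estimates.

- By Lemma 3(a), $p$ can be pivotal in $\mathcal G$ only for coalitions $\{\theta\}\cup L_\theta$. Thus $\beta(\mathcal G,p)\le(2m+12)\omega$.
- All offsets are smaller than $J$, so a heavy player is pivotal for each of the $2^J$ sets of light players containing $d_J$. Thus $I(\mathcal G)\ge2^J\omega$.
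- Each summand of (6) has absolute value at most $\nu'\le9m+24$. Thus $|\Delta_I|\le(2m+12)(9m+24)\omega$.
- If $\Delta_\beta\ne0$, then $|\Delta_\beta|\ge2^{-2m}\omega$ by (9).

Since $2m+12\le8m$, $9m+24\le21m$, and $2m\le2^m$, we obtain for $\Delta_\beta\neq0$ that
$$\beta(\mathcal G,p)\,|\Delta_I|\le1344\,m^3\omega^2<2^{3m+10}\omega^2\le I(\mathcal G)\,|\Delta_\beta|.\tag{11}$$

The change in the normalized index is
$$\bar\beta(\mathcal G_{\cup M'},p)-\bar\beta(\mathcal G,p)=\frac{I(\mathcal G)\,\Delta_\beta-\beta(\mathcal G,p)\,\Delta_I}{I(\mathcal G)\,I(\mathcal G_{\cup M'})}.$$
The denominator is positive, because $o$ is pivotal for the empty coalition in both games. By (10) and (11), the change has the same sign as $\Delta_\beta$ whenever $|M'|=m$ or $\Delta_\beta\ne0$.

If $F$ is a yes-instance, the change for $M'=M_u$ has the sign of $g(u)-1$, by (9) and Lemma 2. By Lemma 1, it is zero for one choice of $u$ and positive for another. If $F$ is a no-instance, then (9) and Lemma 2 give $\Delta_\beta<0$ for every nonempty $M'$, so $\bar\beta$ always decreases. This proves hardness for increasing, nondecreasing, and maintaining $\bar\beta$.

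For the other two goals, exchange $t_f$ and $t'_f$ in each pair of main steps. This negates the right-hand side of (9) and leaves the proofs of (10) and (11) unchanged. ∎

Finally, we consider control *with changing quota* [10], which was proposed for further study in [11]. We take an instance to contain a rational number $\rho\in(0,1]$ in place of $q$. For each $M'\subseteq M$, including $M'=\emptyset$, the game on $N\cup M'$ has quota $\rho\,w_{N\cup M'}$.

**Corollary 8.** *With changing quota and $\rho$ part of the input, the five control problems are $\mathrm{NP}^{\mathrm{PP}}$-hard for every regular semivalue, even if $\mathcal G$ has seventeen players. They are $\mathrm{NP}^{\mathrm{PP}}$-complete if the semivalue also has efficiently computable coefficients. For games of unbounded size, they are $\mathrm{NP}^{\mathrm{PP}}$-complete for $\bar\beta$.*

*Proof.* The upper bounds follow as in Section 2. Lemma 3 also covers extended step games, so the proof of Theorem 4 remains valid with $o$ added and $\nu'=17+|M'|$. The games in Theorem 7 already contain $o$.

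In either case, let $\rho=(q-\tfrac12)/w_N$. Since $w_N\ge2q\Lambda$ and $w_M<\Lambda$, every $M'\subseteq M$ satisfies
$$q-\tfrac12\le\rho\,w_{N\cup M'}<q.$$
All weights are integers, so the winning coalitions are exactly those for the fixed quota $q$. ∎

## 5 Conclusions

Control by adding players is $\mathrm{NP}^{\mathrm{PP}}$-hard for every regular semivalue and all five goals, even when the original game has sixteen players. In particular, for the Shapley–Shubik and the probabilistic Penrose–Banzhaf index, the full complexity found in [11] is already present in games of constant size. We have also classified the problems for all other semivalues, and settled them for the normalized Penrose–Banzhaf index in games of unbounded size.

Several questions remain. We do not know whether the problems for the normalized index stay $\mathrm{NP}^{\mathrm{PP}}$-hard with a constant number of original players. Unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{PP}}$, three is the least number of players giving this hardness for increasing $\beta$, but we have not determined the least number for the other goals or for $\varphi$. Finally, Corollary 8 uses a very small fraction $\rho$ that depends on the instance. It would be interesting to obtain the same result for a fixed fraction such as $\rho=1/2$.

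## References

[1] H. Aziz, Y. Bachrach, E. Elkind, and M. Paterson. False-name manipulations in weighted voting games. *Journal of Artificial Intelligence Research*, 40:57–93, 2011.

[2] J. Banzhaf III. Weighted voting doesn't work: A mathematical analysis. *Rutgers Law Review*, 19:317–343, 1965.

[3] G. Chalkiadakis, E. Elkind, and M. Wooldridge. *Computational Aspects of Cooperative Game Theory*. Morgan & Claypool, 2011.

[4] X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2):257–266, 1994.

[5] I. Diakonikolas and C. Pavlou. On the complexity of the inverse semivalue problem for weighted voting games. arXiv:1812.11712. (Hardness of a different problem for all regular semivalues.)

[6] P. Dubey, A. Neyman, and R. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 6(1):122–128, 1981.

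[7] P. Dubey and L. Shapley. Mathematical properties of the Banzhaf power index. *Mathematics of Operations Research*, 4(2):99–131, 1979.

[8] P. Faliszewski and L. Hemaspaandra. The complexity of power-index comparison. *Theoretical Computer Science*, 410(1):101–107, 2009.

[9] M. Garey and D. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[10] J. Kaczmarek and J. Rothe. Controlling weighted voting games by deleting or adding players with or without changing the quota. *Annals of Mathematics and Artificial Intelligence*, 92(3):631–669, 2024.

[11] J. Kaczmarek and J. Rothe. Control by adding players to change or maintain the Shapley–Shubik or the Penrose–Banzhaf power index in weighted voting games is complete for $\mathrm{NP}^{\mathrm{PP}}$. In *Proceedings of ECAI*, 2024. arXiv:2408.09953.

[12] J. Kaczmarek and J. Rothe. Control by deleting players from weighted voting games is $\mathrm{NP}^{\mathrm{PP}}$-complete for the Penrose–Banzhaf power index. arXiv:2508.13868, 2025.

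[13] M. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[14] L. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society*, 109(1):53–57, 1946.

[15] A. Rey and J. Rothe. False-name manipulation in weighted voting games is hard for probabilistic polynomial time. *Journal of Artificial Intelligence Research*, 50:573–601, 2014.

[16] A. Rey and J. Rothe. Structural control in weighted voting games. *The B.E. Journal of Theoretical Economics*, 18(2), 2018.

[17] L. Shapley and M. Shubik. A method for evaluating the distribution of power in a committee system. *American Political Science Review*, 48(3):787–792, 1954.

[18] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38(3):753–774, 1991.

[19] M. Zuckerman, P. Faliszewski, Y. Bachrach, and E. Elkind. Manipulating the quota in weighted voting games. *Artificial Intelligence*, 180–181:1–19, 2012.
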